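# What Training Losses Reveal About the Test Risk: A Study of MAP Regression under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian prior and isotropic features, the test risk of maximum a posteriori (MAP) regression can be recovered from its training curve. We ask what training losses reveal when the prior is arbitrary and the covariance, noise level and dimension are unknown. Let $\gamma$ be the increase of the optimal objective per added sample, divided by the training risk. For Gaussian features, we prove that the ratio of test to training risk lies asymptotically in $[\gamma^2,\Gamma(\gamma)]$, where $\Gamma$ is the inverse of $\rho\mapsto\rho\log\rho/(\rho-1)$. Every value in this window occurs, and no convexity is assumed. The argument also sharpens Gordon's escape theorem and gives it a converse for nonconvex sets. Finally, repeating training samples closes the window whenever the risks are stable and positive.

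**Index Terms:** MAP regression, nonconvex priors, risk estimation, cavity method

## 1. INTRODUCTION

Tiomoko and Schnoor [1] derived asymptotic risks for MAP regression with a Gaussian prior centered at a guess $\theta_0$. For identity covariance, they observed that training losses suffice to predict the test risk, because the two ends of the training curve reveal the noise level and the prior mismatch. This suggests a broader question: *is there a relation between training losses and test risk that holds for every covariance and every prior?*

Generalized cross-validation and its descendants [2, 3, 4] need derivatives of the fit, and rely on convexity or on regular iterations. MAP estimators under support constraints, quantized priors or multimodal priors can jump with the data. Gaussian comparison is exact for convex problems [6] but one-sided in general [5, 7], and replica predictions [8] must be solved anew for each prior. Cheng and Barber [9] relate training and prediction errors for general priors, through parameters of the prior and the noise. The idea of measuring generalization by the growth of a free energy with the sample size goes back to Bayesian prediction under logarithmic loss [10, 11]. We combine that idea with the ultrametric structure of Gibbs measures [12, 13, 14], and obtain three results.

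1. **A sharp universal window.** Two training statistics confine the test risk to an explicit interval, whatever the prior, and every point of the interval is attained (Theorem 1, Proposition 1).
2. **A two-sided escape theorem.** A quadratic Gaussian width bounds $\inf_{v\in K}\|Gv\|$ from both sides for nonconvex $K$. Both bounds are sharp, and the lower one improves Gordon's (Corollary 2).
3. **Recovery from repeated samples.** Under stability, two optimal objective values determine the test risk to any accuracy (Theorem 3).

## 2. ASSUMPTIONS AND SETUP

We use the teacher–student model of [1] with one output. The samples are i.i.d. with
$$y_i=\theta_\star^\top x_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),\quad\sigma\ge0,$$
and the noise is independent of the features. The prior enters through its rescaled negative log-density, a deterministic function $h:\mathbb R^d\to(-\infty,+\infty]$. The optimal MAP objective on $m$ samples is
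$$\Phi_m=\min_\theta\ \sum_{i\le m}(y_i-\theta^\top x_i)^2+h(\theta).$$
We only require that such minima be finite and attained. The case studied in [1] is $h(\theta)=n\lambda\|\theta-\theta_0\|^2$. The function $h$ stays fixed when $m$ varies around $n$.

**Definition 1 (Risks and marginal cost).** Let $\theta_{\rm MAP}$ be any measurable minimizer for $m=n$, and put $R(\theta)=\sigma^2+\|\Sigma^{1/2}(\theta-\theta_\star)\|^2$, where $\Sigma=\mathbb E\,x_ix_i^\top$. Define
$$R_{\rm test}=R(\theta_{\rm MAP}),\qquad R_{\rm train}=\frac1n\sum_{i\le n}(y_i-\theta_{\rm MAP}^\top x_i)^2,\qquad P^\pm_\tau=\pm\frac{\Phi_{\lfloor(1\pm\tau)n\rfloor}-\Phi_n}{\tau n}.$$

Computing $R_{\rm train}$ and $P_\tau^\pm$ never requires evaluating a model on a sample it was not trained on.

**Assumption 1 (Gaussian features).** $x_i\sim\mathcal N(0,\Sigma)$.

**Assumption 2 (Asymptotics).** As $n\to\infty$, the parameters $d,\Sigma,\sigma,\theta_\star,h$ may depend on $n$ in any way, provided that $R_{\rm test}$ is bounded in probability.

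For $u\in[0,1]$, set
$$I(u)=\frac{u-1-\log u}{2},\qquad J(u)=\frac{u\log(1/u)}{1-u}=\int_0^1\frac{u\,ds}{u+(1-u)s},$$
with $I(0)=\infty$, $J(0)=0$ and $J(1)=1$. Then $J$ increases, $J(u)/u$ decreases, and $u\le J(u)\le\sqrt u$. We also use
$$H(a,b)=ab\,\frac{\log b-\log a}{b-a},$$
extended continuously to $[0,\infty)^2$. Note that $H(ub,b)=bJ(u)$.

## 3. MAIN RESULTS

**Theorem 1 (Universal bounds).** Under Assumptions 1 and 2, $R_{\rm train}\le R_{\rm test}+o_P(1)$, and for each fixed $\tau\in(0,\frac12]$,
$$P_\tau^+\le\sqrt{R_{\rm train}R_{\rm test}}+\tau R_{\rm test}+o_P(1),\tag{1}$$
$$P_\tau^-\ge H(R_{\rm train},R_{\rm test})-\tau R_{\rm test}-o_P(1).\tag{2}$$

Since $H(a,\rho a)/a=\rho\log\rho/(\rho-1)$ increases in $\rho$, letting $\tau\to0$ gives the following.

**Corollary 1 (The window).** Suppose in addition that $R_{\rm train}\to a>0$ in probability. Suppose also that, for $t$ near $1$, $(\Phi_{\lfloor tn\rfloor}-\Phi_n)/n$ converges in probability to a deterministic function with derivative $P$ at $t=1$. Then $\gamma=P/a\ge1$ and
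$$\gamma^2-o_P(1)\ \le\ \frac{R_{\rm test}}{R_{\rm train}}\ \le\ \Gamma(\gamma)+o_P(1).$$

The limit function is monotone, hence differentiable almost everywhere. The window is narrow under moderate overfitting, since $\Gamma(\gamma)-\gamma^2\sim(\gamma-1)^2/3$ as $\gamma\to1$.

| $\gamma$ | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| $\gamma^2$ | 1.56 | 2.25 | 4 | 9 |
| $\Gamma(\gamma)$ | 1.59 | 2.40 | 4.92 | 16.8 |

Theorem 1 rests on a statement about arbitrary sets. Let $K\subset\mathbb R^N$ be a nonempty set of unit vectors, and let $g_i$ be independent standard Gaussian vectors. For a list of weights $w$, put
$$\mathcal L_w(v)=\sum_iw_i(g_i^\top v)^2,\qquad\phi_w(K)=\mathbb E\inf_K\mathcal L_w.$$
An index $m$ stands for $m$ unit weights, and $(w,w')$ denotes concatenation. For a fixed, sufficiently large integer $A$, we call $w$ *admissible* if it has at most $An$ entries, all in $\{1,\dots,A\}$. Weights above one are needed only in Section 5.

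Evaluating the new terms at the old minimizer gives
$$0\le\phi_{(w,w')}-\phi_w\le\textstyle\sum_iw_i'.\tag{3}$$
For admissible $w$, the function $(\inf_K\mathcal L_w)^{1/2}$ is $\sqrt A$-Lipschitz in $(g_i)$. Hence, for each $\eta>0$ and all large $n$, uniformly in $N$, $K$ and $w$,
$$\mathbb P\big(|\inf_K\mathcal L_w-\phi_w(K)|>\eta n\big)\le e^{-c(A,\eta)n}.\tag{4}$$

**Theorem 2 (Growth of the minimal loss).** Let $K_n$ be arbitrary sets of unit vectors, and let $\varphi$ be a subsequential limit of $t\mapsto\phi_{\lfloor tn\rfloor}(K_n)/n$. Then, for almost every $t>0$,
$$J\big(\varphi(t)/t\big)\le\varphi'(t)\le\sqrt{\varphi(t)/t}.\tag{5}$$
Consequently $\sqrt t-\sqrt{\varphi(t)}$ is nondecreasing and $t\,I(\varphi(t)/t)$ is nonincreasing.

By (3), every subsequence has such a limit, and it is nondecreasing and $1$-Lipschitz with $\varphi(0)=0$. We prove Theorem 2 through three lemmas and then deduce Theorem 1.

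**Lemma 1 (Reduction to finite sets).** For each $\epsilon>0$ there is $C$ with the following property. For large $n$, every $K$ admits a set $K'$ of unit vectors with $\log|K'|\le Cn$ and $|\phi_w(K)-\phi_w(K')|\le\epsilon n$ for all admissible $w$.

*Proof.* We may take $K$ closed. Fix a small $\eta>0$ and then a large integer $\Lambda$, and put $D=\Lambda n$. Let $Z$ be a standard Gaussian $D\times N$ matrix. Set $\pi(v)=Zv/\sqrt D$ and
$$K_Z=\big\{\pi(v)/\|\pi(v)\|:\ v\in K,\ \big|\|\pi(v)\|^2-1\big|\le\eta\big\}.$$

Let $w$ have $m$ entries, and let $G'$ consist of the first $m$ rows of an independent standard Gaussian $An\times D$ matrix. The matrix $O=(G'G'^\top)^{-1/2}G'$ has orthonormal rows. Thus $G=OZ$ is standard Gaussian, and
$$G'\pi(v)=(G'G'^\top/D)^{1/2}\,Gv.$$
Write $\mathcal L_w$ and $\mathcal L_w'$ for the losses built from $G$ and $G'$. For large $\Lambda$, the following two statements fail with probability exponentially small in $n$.

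- The singular values of $G'/\sqrt D$ are so close to $1$ that $\mathcal L_w'(\pi(v))$ is within a factor $1\pm\eta$ of $\mathcal L_w(v)$ for all $v$.
- A minimizer $\hat v\in K$ of $\mathcal L_w$, chosen as a function of $G$, satisfies $|\|\pi(\hat v)\|^2-1|\le\eta$. Indeed, given $G'$, it is independent of $(\mathbf I-O^\top O)Z$. So $D\|\pi(\hat v)\|^2$ is the sum of a $\chi^2_{D-m}$ variable and $\|G\hat v\|^2$, and the latter is at most $2A^2n$ by (3) and (4).

Together with (4), these give $|\inf_{K_Z}\mathcal L'_w-\phi_w(K)|\le C_A\eta n$. Up to order there are polynomially many $w$. We can therefore fix $Z$ so that this bound holds for all of them with conditional probability at least $1/2$. Applying (4) to $K_Z$ gives $|\phi_w(K_Z)-\phi_w(K)|\le(C_A+1)\eta n$.

Finally, let $K'$ be an $\eta/\sqrt\Lambda$-net of $K_Z$ with at most $(3\sqrt\Lambda/\eta)^D$ points. Since $\mathbb E\|G'\|_{\rm op}^2\le9D$, passing to $K'$ changes $\sqrt{\phi_w}$ by at most $3\eta\sqrt{An}$. ∎

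Now suppose $\log|K|\le Cn$, and fix an inverse temperature $\beta>0$. We use the standard perturbation from [14, Ch. 3]. Let $\xi_p$, $p\ge1$, be independent centered Gaussian fields on $K$ with covariances $(v^\top v')^p$. For $z\in[1,2]^{\mathbb N}$, put
$$\xi=n^{1/3}\sum_p2^{-p}z_p\xi_p,\qquad\psi_w=\log\sum_{v\in K}e^{-\beta\mathcal L_w(v)/2+\xi(v)},\qquad F_w=-\frac2\beta\,\mathbb E\psi_w.$$
Let $\langle\cdot\rangle_w$ be the associated Gibbs average. The Gibbs entropy lies in $[0,Cn]$, and $\mathbb E\max_K|\xi|=O(n^{5/6})$. Therefore, uniformly in $w$ and $z$,
$$|F_w-\phi_w|+\big|\mathbb E\langle\mathcal L_w\rangle_w-\phi_w\big|\le4Cn/\beta+o(n).\tag{6}$$
Let $\mathcal X$ be the class of continuous, concave, nonincreasing functions $\chi$ on $[0,1]$ with $\chi(1)=0$.

**Lemma 2 (Cost of new samples).** Fix $r\ge1$. Let $e(w,z)$ be the infimum over $\chi\in\mathcal X$ of the largest absolute error in the approximations
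$$F_{(w,w')}-F_w\approx\sum_i\int_0^1\frac{w_i'\,ds}{1+w_i'\chi(s)},\qquad\mathbb E\langle(g^\top v)^2\rangle_{(w,1)}\approx\int_0^1\frac{ds}{(1+\chi(s))^2}.\tag{7}$$
Here $w'$ ranges over lists of at most $r$ entries from $\{1,\dots,A\}$, and $g$ is the appended row. If the $z_p$ are independent and uniform, then $\mathbb E_ze(w,z)\to0$, uniformly over admissible $w$ and over $K$ with $\log|K|\le Cn$.

*Proof. Step 1: Ghirlanda–Guerra identities.* Fix $p$, put $\nu=2^{-p}n^{1/3}$, and view $\psi=\psi_w$ as a convex function of $z_p\in[0,3]$. By Jensen's inequality, deleting row $i$ changes $\psi$ by at most $\frac{\beta A}2\langle(g_i^\top v)^2\rangle$, with the average taken without that row. The Efron–Stein and Gaussian Poincaré inequalities thus give $\operatorname{Var}\psi=O(n)$.

Let $Q_{ll'}=v^l\cdot v^{l'}$ be the overlaps of independent Gibbs samples. We have
$$\psi'=\nu\langle\xi_p\rangle,\qquad\psi''=\nu^2\langle(\xi_p-\langle\xi_p\rangle)^2\rangle,\qquad\mathbb E\psi'=\nu^2z_p(1-\mathbb E\langle Q_{12}^p\rangle)\in[0,6\nu^2].$$
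So $\int_1^2\mathbb E\psi''\,dz_p\le6\nu^2$. Bounding $\psi'$ by difference quotients of step $y\le1$ also gives
$$\int_1^2\mathbb E|\psi'-\mathbb E\psi'|\,dz_p\le12y\nu^2+O(\sqrt n/y).$$
With $y=n^{-1/12}$, we obtain $\mathbb E_z\mathbb E\langle|\xi_p-\mathbb E\langle\xi_p\rangle|\rangle=O(n^{1/4})=o(\nu)$.

Let $f$ be a monomial in the overlaps of $k$ samples. Gaussian integration by parts in $\mathbb E\langle f\,(\xi_p(v^1)-\mathbb E\langle\xi_p\rangle)\rangle$ now yields
$$\mathbb E_z\Big|k\,\mathbb E\langle fQ_{1,k+1}^p\rangle-\mathbb E\langle f\rangle\mathbb E\langle Q_{12}^p\rangle-\sum_{l=2}^k\mathbb E\langle fQ_{1l}^p\rangle\Big|\to0.\tag{8}$$

Suppose the lemma fails along some sequence $(K_n,w_n)$. Since $e$ is bounded, we can choose $z=z^{(n)}$ such that $e$ stays away from zero while the countably many defects in (8) all vanish. Along a further subsequence, the overlap array converges in law.

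*Step 2: the limiting array.* We use two published facts about Ruelle cascades.

**(a)** Consider a positive semidefinite array with unit diagonal whose law is invariant under finite permutations of the indices, and for which all defects in (8) are zero. Then the law $\zeta$ of $Q_{12}$ is supported on $[0,1]$. Moreover, the off-diagonal array is the limit in law of overlap arrays of Ruelle cascades, whose finitely supported overlap laws converge to $\zeta$ and may be taken to charge $0$. This combines the Dovbysh–Sudakov representation, Talagrand's positivity principle and Panchenko's ultrametricity theorem [13], [14, Chs. 1–2].

**(b)** Consider a cascade with weights $\pi_\alpha$, whose overlap law $\zeta$ has atoms $0=s_0<\dots<s_k$. Put $s_{k+1}=1$ and $\zeta_l=\zeta([0,s_l])$. Let $Y_\alpha\in\mathbb R^r$ have independent centered Gaussian coordinates, each with covariance given by the overlaps. Starting from a nonpositive quadratic function $X_{k+1}$, define
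$$X_l(y)=\zeta_l^{-1}\log\mathbb E\exp\big(\zeta_lX_{l+1}(y+\sqrt{s_{l+1}-s_l}\,Z)\big),\qquad Z\sim\mathcal N(0,\mathbf I_r).$$
Then $\mathbb E\log\sum_\alpha\pi_\alpha e^{X_k(Y_\alpha)}=X_0(0)$ [14, Thm. 2.9].

*Step 3: evaluation.* For $t\in[0,\infty)^r$ and fresh rows $g_i$, let
$$W=\Big\langle\exp\Big(-\tfrac12\sum_it_i(g_i^\top v)^2\Big)\Big\rangle_w\in(0,1].$$
Its $j$-th moment is $\mathbb E\langle\prod_i\det(\mathbf I+t_i(Q_{ll'})_{l,l'\le j})^{-1/2}\rangle$, and Jensen's inequality bounds $\log W$ in $L^2$. Hence $\mathbb E\log W$ converges, and its limit depends only on the limiting array.

Take $X_{k+1}(y)=-\frac12\sum_it_iy_i^2$ in (b). The variable $\sum_\alpha\pi_\alpha e^{X_k(Y_\alpha)}$ satisfies the same $L^2$ bound and the same moment formula, with the diagonal set to one. By (a), we may therefore compute the limit on cascades.

The recursion acts on each coordinate separately, by the Gaussian integral familiar from spherical spin glasses [15]. It maps $-t_iy^2/(2b)$ to
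$$-\frac{t_iy^2}{2b'}-\frac1{2\zeta_l}\log\frac{b'}b,\qquad b'=b+t_i\zeta_l(s_{l+1}-s_l).$$
Put $\chi_0(s)=\int_s^1\zeta([0,s'])\,ds'$. Inductively, $b=1+t_i\chi_0(s_{l+1})$ and $b'=1+t_i\chi_0(s_l)$, so $\zeta_l^{-1}\log(b'/b)=\int_{s_l}^{s_{l+1}}t_i\,ds/(1+t_i\chi_0)$. Summing over $l$ and passing to the limit in $\zeta$ gives
$$-2\,\mathbb E\log W\to\sum_i\int_0^1\frac{t_i\,ds}{1+t_i\chi_0(s)}.$$

Set $\chi=\beta\chi_0\in\mathcal X$. The choice $t_i=\beta w_i'$ gives the first relation in (7). With a single row, the left side is concave in $t_1$, so its derivative at $t_1=\beta$ converges too. This is the second relation. Thus $e\to0$, a contradiction. ∎

**Lemma 3 (Extremal profiles).** Let $\chi\in\mathcal X$ and $u=\int_0^1(1+\chi)^{-2}$. Then
$$J(u)\le\int_0^1(1+\chi)^{-1}\le\sqrt u,\qquad u\le\frac1{1+\chi(0)}.$$

*Proof.* The bound by $\sqrt u$ is Cauchy–Schwarz, and the last bound follows from $\chi(s)\ge(1-s)\chi(0)$.

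For the first bound, compare $f=1/(1+\chi)$ with $f_*(s)=1/(1+(u^{-1}-1)(1-s))$, which satisfies $\int f_*^2=u$ and $\int f_*=J(u)$. By concavity, $\chi(s)/(1-s)$ is nondecreasing. So there is $s_*\in[0,1]$ with $f\ge f_*$ to its left and $f\le f_*$ to its right. The function $k=1/(f+f_*)$ is nonincreasing, whence
$$\int(f-f_*)=\int(f^2-f_*^2)\,(k-k(s_*))\ge0.\qquad∎$$

**Proof of Theorem 2.** Fix $0<t_1<t_2$. It suffices to prove
$$\int_{t_1}^{t_2}J(\varphi/t)\,dt\le\varphi(t_2)-\varphi(t_1)\le\int_{t_1}^{t_2}\sqrt{\varphi/t}\,dt.\tag{9}$$
These inequalities survive uniform limits, so by Lemma 1 we may assume $\log|K_n|\le Cn$.

For $t_1n<m\le t_2n$, apply Lemmas 2 and 3 to $m-1$ unit weights. There is $u_m\in[0,1]$ such that, up to errors of vanishing $z$-average,
$$J(u_m)\le F_m-F_{m-1}\le\sqrt{u_m},\qquad u_m=\mathbb E\langle(g_m^\top v)^2\rangle_m.$$
The rows are exchangeable, so the last expectation is $\mathbb E\langle\mathcal L_m\rangle_m/m$. By (6), it is within $4C/(\beta t_1)+o(1)$ of $\phi_m/m$. Sum over $m$, average over $z$, and use (6) at both endpoints. Since $J$ and the square root are uniformly continuous, letting $n\to\infty$ and then $\beta\to\infty$ proves (9).

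By (5), $(\sqrt{\varphi+\eta})'\le1/(2\sqrt t)$ for every $\eta>0$, which gives the first monotonicity. Where $u=\varphi/t$ is positive, $I'\le0$ gives
$$(tI(u))'=I(u)+I'(u)(\varphi'-u)\le I(u)+I'(u)(J(u)-u)=0.$$
The zeros of $\varphi$ form an initial interval, on which $I(u)=\infty$. This gives the second monotonicity. ∎

The next lemma passes from sets to priors. Write $\Phi_w$ for the optimal MAP objective when the squared residuals carry the weights $w$.

**Lemma 4 (Slicing the prior).** Let $w,w'$ be admissible. Let $\hat\theta$ attain $\Phi_w$, with test risk $R=O_P(1)$ and weighted residual sum of squares $T$. Then there is a random set $K$ such that
$$T=R\,\phi_w(K)+o_P(n),\qquad\Phi_{w'}-\Phi_w\le R\,\big(\phi_{w'}(K)-\phi_w(K)\big)+o_P(n).$$
Here the deterministic functionals $\phi_w,\phi_{w'}$ are evaluated at the realized set.

*Proof.* We can write $y_i-\theta^\top x_i=\sqrt{R(\theta)}\,g_i^\top v(\theta)$, where $v(\theta)$ is the unit vector along $(\Sigma^{1/2}(\theta_\star-\theta),\sigma)$. If this vector vanishes, choose $v(\theta)$ arbitrarily.

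Fix $B,\eta>0$ and work on the event $R\le B$. If it is nonempty, $h_0=\inf\{h(\theta):R(\theta)\le B\}$ is finite, because $\Phi_w$ is. Comparison with a fixed $\theta$ nearly attaining $h_0$ shows that $h(\hat\theta)\le h_0+2A^2Bn$ with probability tending to one.

Cut $\{\theta:R(\theta)\le B,\ h(\theta)\le h_0+2A^2Bn\}$ into a bounded number of deterministic cells, on each of which $R(\cdot)$ and $h/n$ vary by at most $\eta$. By (4), simultaneously for all cells $\mathcal C$ and all $\theta\in\mathcal C$, the infimum of the $w$-objective over $\mathcal C$ equals
$$h(\theta)+R(\theta)\,\phi_w(v(\mathcal C))$$
up to an error of $(1+A^2)\eta n+o_P(n)$. The same holds for $w'$.

Take $\theta=\hat\theta$, let $\mathcal C$ be its cell, and put $K=v(\mathcal C)$. The infimum for $w$ is $\Phi_w=h(\hat\theta)+T$, and the infimum for $w'$ is at least $\Phi_{w'}$. Finally let $\eta\to0$ and $B\to\infty$ slowly with $n$. ∎

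**Proof of Theorem 1.** Let $\varphi$ be as in Theorem 2, and put $u=\varphi(1)$. The first monotonicity gives $\varphi(1+\tau)\le(\sqrt u+\tau/2)^2$, so
$$\varphi(1+\tau)-\varphi(1)\le\tau(\sqrt u+\tau).\tag{10}$$

If $u>0$, define $y(t)\in(0,1]$ by $tI(y(t))=I(u)$. Then $(ty)'=J(y)$, and the second monotonicity gives $\varphi(t)\le ty(t)$ for $t\le1$. Since $J'(y)\le J(y)/y$, we have, for $t\ge\frac12$,
$$\frac{d}{dt}J(y)=\frac{J'(y)(J(y)-y)}t\le\frac{J(y)^2}{ty}\le2.$$
Integrating $J(y(t))\ge J(u)-2(1-t)$ over $[1-\tau,1]$ gives
$$\varphi(1)-\varphi(1-\tau)\ge\tau(J(u)-\tau),\tag{11}$$
which is trivial if $u=0$.

The sets $K_n$ and the subsequence were arbitrary. Hence (10) and (11) hold for $\phi_{\lfloor tn\rfloor}(K)/n$, with $u=\phi_n(K)/n\le1$, up to an error $o(1)$ that is uniform in $K$.

Now apply Lemma 4 with $w=n$ and $w'=\lfloor(1\pm\tau)n\rfloor$. In each case $R_{\rm train}=uR_{\rm test}+o_P(1)$, and we obtain respectively
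$$P_\tau^+\le R_{\rm test}(\sqrt u+\tau)+o_P(1),\qquad P_\tau^-\ge R_{\rm test}(J(u)-\tau)-o_P(1).$$
Uniform continuity of $\sqrt{ab}$ and $H(a,b)$ on bounded sets gives (1) and (2). ∎

## 4. SPECIAL CASES AND SHARPNESS

**Gaussian priors.** For orientation, consider the prior of [1]. Let a new sample have prediction residual $r$, and put $\ell=x^\top(\sum_{i\le n}x_ix_i^\top+n\lambda\mathbf I)^{-1}x$. By the Sherman–Morrison formula, the sample raises the objective by $r^2/(1+\ell)$, and its squared residual after refitting is $r^2/(1+\ell)^2$. Test loss, marginal cost and training loss thus form a geometric progression. Replacing $\ell$ by its deterministic equivalent $\delta$ from [1] places this prior at the left end of the window, with $\gamma=1+\delta$.

**Sharpness.** No better bound can be deduced from the two statistics in Corollary 1.

**Proposition 1.** For all $a>0$, $\gamma>1$ and $\rho\in[\gamma^2,\Gamma(\gamma)]$, some sequence of models satisfies the hypotheses of Corollary 1 with these values of $a$ and $\gamma$, and has $R_{\rm test}\to\rho a$.

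*Proof.* Rescaling adjusts $a$, so only $\gamma$ and $\rho$ matter. For $\rho=\gamma^2$, take $h=0$, $\Sigma=\mathbf I$, $\sigma=1$ and $d/n\to c=1-1/\gamma$. Then $\Phi_m\sim\chi^2_{m-d}$, so $P=1$ and $a=1-c$. The least squares test risk tends to $1/(1-c)=\gamma^2a$.

The other values come from a random energy model [16]. Take $\Sigma=\mathbf I$, $d=\lceil e^{sn}\rceil$ with $s>0$, and $\sigma^2=1-r$ with $r\in(0,1]$. Let the prior be uniform on the codebook $\{\theta_\star+\sqrt r\,e_j:j\le d\}$, so that $R_{\rm test}=1$. Given the noise, the losses $T_j$ of the codewords on $m$ samples are i.i.d., and for $\nu>-1/r$,
$$-\frac2m\log\mathbb E\big[e^{-\nu T_j/2}\mid\varepsilon\big]\to\Psi(\nu)=\log(1+\nu r)+\frac{\nu(1-r)}{1+\nu r}.$$
By the Gärtner–Ellis theorem, for $0<y<1$ the event $T_j\le my$ has exponential rate $\frac12\sup_{\nu>0}(\Psi(\nu)-\nu y)$. The minimum of $d$ copies therefore satisfies
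$$\frac{\Phi_{\lfloor tn\rfloor}}n\to\max_{\nu>0}\frac{t\Psi(\nu)-2s}\nu .$$
The maximizer is the unique solution of $t(\Psi-\nu\Psi')=2s$. At $t=1$, we can choose $s$ to give $b=1/(1+\nu r)$ any value in $(0,1)$. Then
$$a=\Psi'(\nu)=rb+(1-r)b^2,\qquad P=\Psi(\nu)/\nu=rJ(b)+(1-r)b.$$
Fix $a=1/\rho$ and solve for $b$ as a continuous function of $r$. We get $P=J(a)$ at $r=1$, and $P\to\sqrt a$ as $r\to0$. Every $P\in[J(a),\sqrt a)$ thus occurs, and this range is equivalent to $\gamma^2<\rho\le\Gamma(\gamma)$. ∎

The codebook uses a large dimension. We do not claim that the window is optimal once $d/n$ is prescribed.

**Several outputs.** If the prior factors over the outputs, as in [1], Theorem 1 applies to each output. Inequality (1) survives summation by Cauchy–Schwarz, but (2) does not. To see this, give one output a point prior at its teacher and fit a second by least squares with $d/n\to c$. The pooled statistics have $\gamma=2/(2-c)\le2$, while the risk ratio diverges as $c\uparrow1$.

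**Gordon's theorem from both sides.** Let $G$ be a standard Gaussian $n\times N$ matrix. Gordon's theorem [5] bounds $\inf_K\|Gv\|$ from below by $\sqrt n-\omega_1(K)-O_P(1)$, where $\omega_1(K)=\mathbb E\sup_Kg^\top v$. Define instead
$$\omega_2(K)=2^{-1/2}\,\mathbb E\sup_{v\in K}v^\top Mv,$$
where $M$ is a square matrix with independent standard Gaussian entries.

**Corollary 2.** Uniformly over sets $K$ of unit vectors with $\min(N,\log|K|)\le Cn$,
$$\Big(1-\frac{\omega_2(K)}{\sqrt n}\Big)_+^2-o(1)\ \le\ \frac1n\,\mathbb E\inf_{v\in K}\|Gv\|^2\ \le\ I^{-1}\Big(\frac{\omega_2(K)^2}n\Big)+o(1).$$

*Proof.* If $N\le Cn$, passing to an $\eta$-net changes $\sqrt{\phi_n}$ and $\omega_2$ by $O(\eta\sqrt n)$. We may thus assume $\log|K|=O(n)$. Pass to a subsequence along which $\varphi$ exists and $\omega_2/\sqrt n\to\omega$.

We use Lindeberg's replacement method, as in [17]. The fields $\eta_i(v)=1-(g_i^\top v)^2$ and $\sqrt2\,v^\top M_iv$ are centered and have the same covariance. Exchange them one at a time in
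$$b^{-1}\,\mathbb E\log\sum_{v\in K}\exp\Big(s\sum_{i\le m}\eta_i(v)\Big),\qquad s=\frac b{2\sqrt m}\le\frac18.$$
Let $\eta$ be either version of the field being exchanged, and let $\langle\cdot\rangle$ be the Gibbs average of the other terms. The expansions of $\mathbb E\log\langle e^{s\eta}\rangle$ in $s$ agree to second order. The third derivative is at most $8\,\mathbb E\langle|\eta|^3e^{s\eta}\rangle\langle e^{-s\eta}\rangle$ in absolute value, which is bounded on $[0,\frac18]$ by Cauchy–Schwarz. Hence
$$\Big|\frac{m-\phi_m}{2\sqrt m}-\omega_2\Big|=O\Big(\frac{\log|K|}b+\frac{b^2}{\sqrt m}\Big).$$
Take $m=\lfloor tn\rfloor$ and $b=t^{1/6}\sqrt n$. As $t\to\infty$, we get $\sqrt t\,(1-\varphi(t)/t)\to2\omega$, and so
$$\sqrt t-\sqrt{\varphi(t)}\to\omega,\qquad tI(\varphi(t)/t)\to\omega^2.$$
The two monotonicities in Theorem 2 now give $1-\sqrt{\varphi(1)}\le\omega$ and $I(\varphi(1))\ge\omega^2$. ∎

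The full sphere attains the lower bound, with $\omega_2\sim\sqrt N$. A set of $\lceil e^{sn}\rceil$ orthonormal vectors attains the upper bound, with $\omega_2^2\sim sn$.

Since $1-(v^\top v')^2\le2(1-v^\top v')$, the Sudakov–Fernique inequality gives $\omega_2\le\omega_1$. The lower bound is thus asymptotically at least as strong as Gordon's, and it can be strictly stronger. For the normalized hypercube, $\omega_1/\sqrt N\to\sqrt{2/\pi}\approx0.798$, whereas $\omega_2/\sqrt N$ tends to the Parisi constant $\approx0.763$ [18]. Comparison with a Gaussian quadratic form also appears in Tropp's minimum eigenvalue bounds [19], which give the leading terms $1-2\sqrt{N/n}$ for the sphere.

## 5. EXTENSION TO REPEATED SAMPLES

A sample of vanishing weight is a validation sample, so small weights would make our question trivial. We now close the window using only samples that enter the fit at least once.

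Fix an integer $L\ge2$ and $\tau\in(0,\frac12]$. An *odd block* contains, for each odd $j\le L$, exactly $L!\binom Lj/j$ new samples, each repeated $j$ times. An *even block* is defined in the same way with even $j\in[2,L]$. Put $k=\lfloor\tau n/(2^{L-1}L!)\rfloor$. Train once on the original data plus $k$ odd blocks, and once on the original data plus $k$ even blocks. Each run adds total weight at most $\tau n$. From the two optimal objectives, form
$$\widehat R=\frac{\Phi^{\rm odd}-\Phi^{\rm even}}{k\,L!}.$$

**Theorem 3 (Recovery from two objective values).** Suppose Assumption 1 holds and both fits have test risks bounded in probability. Let $u^{\rm odd}$ be the ratio of the odd fit's training risk on the original samples to its test risk, with $0/0=1$. Then
$$\big(1-L^{\tau-u^{\rm odd}}\big)R_{\rm test}^{\rm odd}-o_P(1)\ \le\ \widehat R\ \le\ R_{\rm test}^{\rm even}+o_P(1).$$

*Proof.* First take $K$ with $\log|K|\le Cn$, and put $u=\phi_n(K)/n$. Exchange the even blocks for odd ones, one at a time. At each step, let $w$ omit the block being exchanged and one of the original samples. Apply Lemma 2 with $w'=(1,\text{odd block})$ and with $w'=(1,\text{even block})$. Up to an error of vanishing $z$-average, the exchange increases $F$ by
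$$L!\int_0^1\sum_{j=1}^L(-1)^{j-1}\binom Lj\frac{ds}{1+j\chi}=L!\Big(1-\int_0^1\prod_{j=1}^L\frac{j\chi}{1+j\chi}\,ds\Big),$$
where the equality is a partial fraction expansion.

The system $(w,1)$ contains all $n$ original rows. They are exchangeable, so the second quantity in (7) is at least $u$. By Lemma 3, $1/(1+\chi(0))\ge u$ up to the same kind of error. Moreover,
$$0\le\prod_{j=1}^L\Big(1-\frac1{1+j\chi}\Big)\le\exp\Big(-\frac1{1+\chi(0)}\sum_{j=1}^L\frac1j\Big)\le L^{-1/(1+\chi(0))}.$$
Sum over the exchanges, average over $z$, and use (6). Letting $n\to\infty$ and then $\beta\to\infty$ gives
$$kL!\,(1-L^{-u})-o(n)\le\phi_{\rm odd}(K)-\phi_{\rm even}(K)\le kL!+o(n).$$
By Lemma 1, this holds uniformly over all $K$.

Lemma 4 at the even fit gives the upper bound on $\widehat R$. At the odd fit it gives $\widehat R\ge(1-L^{-u})R_{\rm test}^{\rm odd}-o_P(1)$. Together with (3), it also gives
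$$u^{\rm odd}R^{\rm odd}_{\rm test}\le T/n\le(u+\tau)R_{\rm test}^{\rm odd}+o_P(1).$$
Where $R_{\rm test}^{\rm odd}$ is bounded away from zero, this yields $u\ge u^{\rm odd}-\tau-o_P(1)$ and hence the lower bound. Where it is small, the two lower bounds are both small, so the claim holds there as well. ∎

Suppose that, as $n\to\infty$ and then $\tau\to0$, the risks of both fits tend to limits $a>0$ and $R$ of the original training and test risks. Then $\widehat R$ lies asymptotically in $[(1-L^{-a/R})R,\ R]$, and this interval shrinks to $R$ as $L\to\infty$.

## 6. CONCLUSION AND OUTLOOK

With Gaussian features, the training risk and the marginal cost of a sample confine the test risk of MAP regression to a sharp window, regardless of the prior and the covariance. Least squares attains one end, and a noiseless codebook attains the other. Repeated samples remove the remaining ambiguity when the risks are stable.

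These results concern global minimizers, and the compactness argument gives no rate of convergence. The window also requires a positive limiting training risk. Finite-sample rates, priors that couple several outputs, and non-Gaussian features remain to be studied.

## REFERENCES

[1] M. Tiomoko and E. Schnoor, "Incorporating priors in learning: A random matrix study under a teacher–student framework," arXiv:2509.22124, 2025.

[2] G. Golub, M. Heath, and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics*, 1979.

[3] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," *Information and Inference*, 2023.

[4] K. Tan and P. C. Bellec, "Generalization error estimation for primal–dual algorithms in non-smooth regression," arXiv:2608.13870, 2026.

[5] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

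[6] C. Thrampoulidis, S. Oymak, and B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837, 2014.

[7] "A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278, 2026.

[8] A. Bereyhi, R. Müller, and H. Schulz-Baldes, "Statistical mechanics of MAP estimation: General replica ansatz," *IEEE Trans. Inf. Theory*, 2019.

[9] C. Cheng and R. F. Barber, "Is memorization helpful or harmful? Prior information sets the threshold," arXiv:2602.09405, 2026.

[10] E. Levin, N. Tishby, and S. Solla, "A statistical approach to learning and generalization in layered neural networks," *Proc. IEEE*, 1990.

[11] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[12] S. Ghirlanda and F. Guerra, "General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity," *J. Phys. A*, 1998.

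[13] D. Panchenko, "The Parisi ultrametricity conjecture," *Annals of Mathematics*, 2013.

[14] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[15] A. Crisanti and H.-J. Sommers, "The spherical $p$-spin interaction spin glass model: The statics," *Z. Phys. B*, 1992.

[16] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, 1981.

[17] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.

[18] M. Talagrand, "The Parisi formula," *Annals of Mathematics*, 2006.

[19] J. A. Tropp, "Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix," arXiv:2501.16578, 2025.
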